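# One Linear Graph Convolution Attains Optimal Certifiable Robustness under Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

A robustness certificate tells us how many attribute changes a given graph neural network tolerates. It does not tell us how many the best classifier would tolerate, or how much we lose by choosing a model that is easy to certify. We answer both questions on every finite graph, for binary attributes and $L_0$-bounded perturbations, when labels spread along independently activated edges. Up to an additive $\varepsilon$ in accuracy and a graph-independent factor in the budget, the optimal robust accuracy is determined by the cluster sizes of a percolation process. It is attained by a single linear graph convolution, which is built in linear time and has an exact certificate. This holds for all strengths of homophily outside an arbitrarily small exceptional set, on which the loss in budget is at most cubic. The proof rests on a new structure theorem: on any finite graph and at any scale, the large percolation clusters are predicted by one fixed partition of the nodes.

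## 1 Introduction

In citation, social and product networks, linked nodes tend to share a class. Graph convolutional networks (GCNs) [2] use this *homophily* to classify a node from the attributes around it. The same mechanism lets an attacker change a prediction by editing a few attributes of other nodes [3]. Zügner and Günnemann [1] responded with certificates against such edits and with a training procedure that makes many more nodes certifiable. They also observed that the most robust nodes have pure neighborhoods.

A basic question remained open. When a node cannot be certified, the certificate may be loose, the architecture may be too weak, or no classifier at all may be robust there. These causes call for different remedies, and studying one trained network cannot separate them. How robust can node classification be on a given graph, and can a certifiable model get there?

We answer this question for a standard model of homophilous labels, with no assumption on the graph.

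1) *Limits:* We determine the best robust accuracy over all classifiers, up to an additive $\varepsilon$ and a constant factor in the budget. It is governed by the fraction of nodes whose percolation cluster is too large for the attacker to erase.

2) *Optimal certified model:* A GCN without hidden layers reaches this limit (Theorem 1), and its certificate is exact. Depth, nonlinear aggregation and stronger verifiers can therefore gain only a constant factor in the budget. Both statements exclude a small set of homophily strengths, where we prove a cubic bound.

3) *Pure partitions:* Every finite graph has a fixed partition into blocks of size $\Omega(n)$ that predicts its percolation clusters of size at least $n$, provided their size is measured at a slightly smaller edge density (Theorem 3).

The key idea is to simulate the process that spreads the labels, independently of the true labels, and to cut the simulated clusters into pieces. We show that a piece rarely straddles two large true clusters, so it is safe to average attributes over it.

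## 2 Related Work

Certificates for graph neural networks now cover attribute perturbations [1], structure perturbations [4], smoothed classifiers [5] and exact verification [6]. They all bound the robustness of a given model. Convex relaxations have inherent limits [7, 8], and simple graph models can be much easier to verify than message-passing networks [9]. Linear graph convolutions are often accurate in practice [10]. We show that under homophily they are also close to optimal in robustness.

Optimal robust accuracy can be written as an optimal transport problem [11]. It has been analyzed under $L_0$ attacks for Gaussian mixtures [12]. On graphs, results about optimal or robust inference concern regular trees [13] and stochastic block models [14, 15]. Our upper bound is a simple adversarial form of the information-percolation bound [16, 17, 18], and uses a coupling as in [11, 13]. Our contribution is the matching lower bound on arbitrary graphs.

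Closest to our structure theorem are results on the uniqueness of large percolation clusters. They assume a lattice [20, 22], expansion [23] or transitivity [24]. A general graph has many large clusters of very different sizes, so uniqueness must be replaced by a local statement. We borrow three ideas from this literature:

- counting the edges between large clusters, from Aizenman, Kesten and Newman [20] and Hutchcroft [21];
- counting branch points, from Burton and Keane [22];
- joining connections by slightly raising the edge density, from Grimmett and Marstrand [25].

Lemma A.3 is an elementary relative of the inequality conjectured by Kozma and Nitzan [26] and since proved (see [27]). We do not use that inequality. The new step is Lemma A.5, which compares two independent samples at a cost only linear in the size of the pieces.

## 3 Preliminaries

Let $G=(V,E)$ be any finite graph with $N$ nodes and edge weights $J_e>0$. For an unweighted graph, take $J_e=1$. There are $K\ge2$ classes, and the attributes form a matrix $X\in\{0,1\}^{N\times D}$.

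***Labels:*** We use the divide-and-color model [19] with homophily strength $\beta>0$. Each edge is *active* independently with probability $1-e^{-\beta J_e}$. The components of the active subgraph $\omega_\beta$ are called *clusters*, and $C_\beta(v)$ is the cluster of $v$. Each cluster draws a class uniformly and independently, and $y_v$ is the class of $C_\beta(v)$. On a tree this is the usual symmetric broadcast process. The classifier knows the model but sees neither the clusters nor the labels.

***Attributes:*** Given the labels, the entries of $X$ are independent with $\mathbb P(X_{vj}=1)=\mu_{y_vj}$, as in a bag-of-words model. We assume that the row vectors $\mu_1,\dots,\mu_K\in[0,1]^D$ are affinely independent. Put
$$M=\max_k\|\mu_k\|_1,\qquad \Delta_+=\sum_j\Big(\max_k\mu_{kj}-\min_k\mu_{kj}\Big).$$
Let $\Delta_-$ be the largest number for which some $W\in\mathbb R^{D\times K}$ and $b\in\mathbb R^K$ satisfy
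$$\mu_kW+b=e_k\ \text{ for all }k,\qquad |W_{jk}|\le1/\Delta_-\ \text{ for all }j,k.\tag{1}$$
Since $(\mu_1-\mu_2)W_{:1}=1$, we have $\Delta_-\le\Delta_+$. For $K=2$ both equal $\|\mu_1-\mu_2\|_1$: take $W_{:1}=-W_{:2}$ proportional to $\operatorname{sign}(\mu_1-\mu_2)$.

***Perturbations:*** As in [1], the attacker flips at most $Q$ entries of $X$ in total and at most $q$ per node. It may choose different flips for each target node. We take $q=D$, the strongest attacker, so our certified guarantees hold for every $q$.

***Linear GCNs:*** A *linear GCN* has logits $\hat AXW+b$ for a fixed message-passing matrix $\hat A$. This is the model of [1] without hidden layers. Each flip changes the margin between two classes by an amount that does not depend on the other flips. The worst case is therefore found by keeping the $q$ most harmful flips of each node and then the $Q$ most harmful of those. This is the selection rule of [1], and here it gives an exact certificate.

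We do not use the general integrality claim of [1], which fails with hidden layers. For the margin $\mathrm{ReLU}(2x-1)+\mathrm{ReLU}(1-2x)$ and $q=Q=1$, the relaxed network has minimum $1$ over binary $x$ and minimum $0$ over $x\in[0,1]$. The soundness of the certificates in [1] is unaffected.

*Notations:* For real $n>0$, define
$$\theta_\beta(n)=\frac1N\sum_{v}\mathbb P\big(|C_\beta(v)|\ge n\big),\qquad \Phi_\beta(n)=\frac1K+\Big(1-\frac1K\Big)\theta_\beta(n).$$
Thus $\Phi_\beta(n)$ is the accuracy of an oracle that knows the labels in clusters of size at least $n$ and guesses elsewhere. It is nondecreasing in $\beta$ and nonincreasing in $n$.

## 4 Optimal Robustness for Graph Convolutional Networks

### 4.1 The Price of Certifiability

We compare linear GCNs with all classifiers, whatever their size or running time.

**Problem 1.** *For a map $f:\{0,1\}^{N\times D}\to\{1,\dots,K\}^V$, the robust accuracy at budget $Q$ is*
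$$\frac1N\sum_{t\in V}\mathbb P\Big(f_t(\tilde X)=y_t\ \text{ for all }\tilde X\text{ with }\|\tilde X-X\|_0\le Q\Big).$$
*Let $\mathrm{Opt}_\beta(Q)$ be its maximum over all $f$. Let $\mathrm{Lin}_\beta(Q)\le \mathrm{Opt}_\beta(Q)$ be the largest expected fraction of nodes that a linear GCN both classifies correctly and certifies at budget $Q$. Determine these two functions.*

The classifier is fixed before the data are drawn. Otherwise it could store its clean predictions and ignore the attacker.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds on every finite weighted graph. Let $\varepsilon,\eta\in(0,\frac12]$, let $Q\ge\max\{1,2M/\Delta_-\}$, and put*
$$\Lambda=\frac{c_0K}{\varepsilon^{6}\eta^{2}}\cdot\frac{\Delta_+}{\Delta_-}.$$

*(i) For every $\beta$,* $\ \mathrm{Lin}_\beta(Q)\ge\mathrm{Opt}_{(1-\eta)\beta}(\Lambda Q)-\varepsilon$.

*(ii) For all $\beta$ outside a set of $d\beta/\beta$-measure at most $c_0\eta/\varepsilon$,*
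$$\mathrm{Lin}_\beta(Q)\ge\mathrm{Opt}_{\beta}(\Lambda Q)-\varepsilon.$$

*(iii) For every $\beta$,* $\ \mathrm{Lin}_\beta(Q)\ge\mathrm{Opt}_{\beta}(Q^*)-\varepsilon$, *where* $Q^*=c_0\big(\varepsilon^{-1}+\Delta_+\varepsilon^{-18}(KQ/\Delta_-)^3\big)$.

*In each case, a randomized algorithm builds the message-passing matrix in time $O((N+|E|)/\varepsilon)$, and the resulting model meets the bound in expectation.*

For two classes and $\eta=\varepsilon^2/c_0$, the exceptional set has measure at most $\varepsilon$ and $\Lambda=O(\varepsilon^{-10})$. This factor does not depend on the graph, the attributes or the budget. We prove the theorem in Sec. 4.4 by placing $\Phi$ between the two sides.

***Challenges:*** There are two obstacles. First, the clusters are hidden and change from sample to sample, while $\hat A$ is fixed. If large clusters were thin and interwoven, every fixed average would mix many of them. Second, the right regions cannot be found from sparse cuts. Two communities joined by many long paths have no sparse cut between them, yet their labels can be nearly independent.

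### 4.2 An Upper Bound via Cluster Attacks

An attacker who can erase the target's cluster removes all information about its label.

**Proposition 2.** *For all $\beta,Q>0$,* $\ \mathrm{Opt}_\beta(Q)\le\Phi_\beta\big(Q/(2\Delta_+)\big)+2/Q$.

*Proof.* Write $X_{vj}=\mathbf 1\{\zeta_{vj}\le\mu_{y_vj}\}$ with independent uniform $\zeta_{vj}\in[0,1]$. Fix a target $t$. Let $X^\circ$ agree with $X$ outside $C_\beta(t)$, and put $X^\circ_{vj}=\mathbf 1\{\zeta_{vj}\le\min_k\mu_{kj}\}$ for $v\in C_\beta(t)$. The two matrices differ in at most
$$Z=\big|\{(v,j):v\in C_\beta(t),\ \min_k\mu_{kj}<\zeta_{vj}\le\max_k\mu_{kj}\}\big|$$
entries. Condition on $\omega_\beta$, on $\zeta$, and on the classes of all other clusters. Then $X^\circ$ and $Z$ are fixed and $y_t$ is uniform. If $Z\le Q$, robust correctness requires $f_t(X^\circ)=y_t$, which has probability $1/K$. So $t$ is robustly correct with probability at most $\frac1K+(1-\frac1K)\mathbb P(Z>Q)$.

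Given a cluster with fewer than $Q/(2\Delta_+)$ nodes, $Z$ is a sum of independent indicators with mean and variance below $Q/2$. By Chebyshev's inequality it exceeds $Q$ with probability at most $2/Q$. Averaging over $t$ gives the claim. ∎

### 4.3 Pure Partitions

To match this bound we need fixed sets of nodes that are large and dominated by one cluster. Define the *purity* of a partition $\mathcal P$ of $V$ as
$$\mathrm{pur}_\beta(\mathcal P)=\frac1N\,\mathbb E\sum_{B\in\mathcal P}\ \max_{C}|B\cap C|,$$
where $C$ ranges over the clusters of $\omega_\beta$. If all blocks have at least $s$ nodes, then $\mathrm{pur}_\beta(\mathcal P)\le\theta_\beta(\varepsilon s)+\varepsilon$, because a cluster with fewer than $\varepsilon s$ nodes fills at most an $\varepsilon$ fraction of a block. Our main technical result is a converse.

**Theorem 3.** *Let $G$ be any finite weighted graph, $\beta>0$, $\varepsilon,\eta\in(0,\frac12]$ and $0<s\le N$. Each of the following bounds is met by some partition $\mathcal P$ whose blocks all have at least $s$ nodes:*

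*(a)* $\ \mathrm{pur}_\beta(\mathcal P)\ge\theta_{(1-\eta)\beta}\big(192\,s\,\varepsilon^{-4}\eta^{-2}\big)-3\varepsilon$;

*(b)* $\ \mathrm{pur}_\beta(\mathcal P)\ge\theta_{\beta}\big(2^{12}s^3\varepsilon^{-12}\big)-4\varepsilon$.

For $s\le1$ we use singletons. Otherwise put $r=\lceil1/\varepsilon\rceil$ and $m=4s/\varepsilon^2$. Let $\alpha=(1-\eta)\beta$ for (a), and $\alpha=(1-\varepsilon/\sqrt m)\beta$ for (b). The partition is built as follows.

1. Draw $r$ independent copies of $\omega_\alpha$, one per *round*.
2. In each round, take a spanning tree of every cluster with at least $m$ nodes. Cut it into *pieces* of fewer than $2m$ nodes that lie in edge-disjoint subtrees (Lemma A.1).
3. Assign each node to its piece in the first round in which it has one. The nodes assigned to one piece form a *group*.
4. Keep the groups with at least $s$ nodes as blocks, and add all other nodes to an arbitrary block. If no group is kept, output $\{V\}$.

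This takes time $O(r(N+|E|))$.

The proof is in the appendix, and we outline it here. Suppose a piece meets two large true clusters $U$ and $U'$. Its subtree then contains an edge $uv$ leaving $U$. Outside $U$, the true process is an unconditioned percolation. So if the simulation leads from $v$ to nodes that are likely to be in large clusters, then $v$ itself is fairly likely to be in one. But edges between distinct large clusters are rare. Each such edge spoils at most one piece per round, because the subtrees are edge-disjoint.

### 4.4 From Partitions to Certificates

Given $\mathcal P$, put $\hat A_{tv}=1/|B|$ if $t$ and $v$ lie in the same block $B$, and $\hat A_{tv}=0$ otherwise. We store this matrix as the partition itself. Take $W$ and $b$ from (1), draw $\xi$ uniformly from $[0,\varepsilon]^K$, and use the logits
$$\hat AXW+b+\xi.\tag{2}$$
The offset $\xi$ is drawn once. Its purpose is to make near-ties unlikely.

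**Proposition 4.** *Let $Q\ge2M/\Delta_-$, and let all blocks of $\mathcal P$ have at least $s=2KQ/(\varepsilon^2\Delta_-)$ nodes. The expected fraction of nodes that (2) classifies correctly and certifies at budget $Q$ is at least*
$$\frac1K+\Big(1-\frac1K\Big)\mathrm{pur}_\beta(\mathcal P)-3\varepsilon.$$

*Proof.* Fix a block $B$, and let $\varphi_k$ be the fraction of its nodes in class $k$. Choose a cluster $C$ maximizing $|B\cap C|$, using only $\omega_\beta$. Each node outside $C$ shares the class of $C$ with probability $1/K$. Hence
$$\mathbb E\max_k\varphi_k\ge\frac1K+\Big(1-\frac1K\Big)\frac{\mathbb E|B\cap C|}{|B|}.\tag{3}$$

By (1), all nodes of $B$ have logits $\varphi+\nu+\xi$, where the noise $\nu_k$ has mean zero and variance at most $M/(s\Delta_-^2)$ given the labels. Thus
$$\mathbb E\|\nu\|_\infty\le\sqrt{KM/(s\Delta_-^2)}\le\varepsilon/2.$$
The predicted class $\hat k$ satisfies $\varphi_{\hat k}\ge\max_k\varphi_k-\varepsilon-2\|\nu\|_\infty$. So the expected accuracy on $B$ is at least the right side of (3) minus $2\varepsilon$.

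Any $Q$ flips move each logit by at most $Q/(s\Delta_-)=\varepsilon^2/(2K)$. The block is therefore certified if its top logit leads by more than $\varepsilon^2/K$. Conditionally on everything except $\xi_k$, class $k$ leads by an amount in $[0,\varepsilon^2/K]$ with probability at most $\varepsilon/K$. So certification fails with probability at most $\varepsilon$. Now average over the blocks with weights $|B|/N$. ∎

We can now combine the three results.

*Proof of Theorem 1.* We prove the bounds with error $8\varepsilon$ and then replace $\varepsilon$ by $\varepsilon/8$. Take $s$ from Proposition 4 and put
$$n=\frac{192s}{\varepsilon^4\eta^2}=\frac{384KQ}{\varepsilon^6\eta^2\Delta_-}.$$
Theorem 3(a) and Proposition 4 give
$$\mathrm{Lin}_\beta(Q)\ge\Phi_{(1-\eta)\beta}(n)-6\varepsilon.\tag{4}$$
If $s>N$, then $\Phi_{(1-\eta)\beta}(n)=1/K$ and a constant classifier gives (4). Since $2\Delta_+n\ge2/\varepsilon$, Proposition 2 gives
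$$\mathrm{Opt}_{\beta'}(2\Delta_+n)\le\Phi_{\beta'}(n)+\varepsilon\quad\text{for every }\beta'.\tag{5}$$
Taking $\beta'=(1-\eta)\beta$ proves (i).

The function $\beta\mapsto\Phi_\beta(n)$ is nondecreasing with values in $[0,1]$, so
$$\int_0^\infty\big(\Phi_\beta(n)-\Phi_{(1-\eta)\beta}(n)\big)\frac{d\beta}\beta\le\log\frac1{1-\eta}\le2\eta.$$
The difference thus exceeds $\varepsilon$ only on a set of measure at most $2\eta/\varepsilon$. Outside this set, (4) and (5) with $\beta'=\beta$ prove (ii).

For (iii), Theorem 3(b) gives $\mathrm{Lin}_\beta(Q)\ge\Phi_\beta(n')-7\varepsilon$ with $n'=2^{12}s^3\varepsilon^{-12}$. Apply Proposition 2 at budget $2\Delta_+n'+2/\varepsilon$. The algorithmic claim follows because the appendix bounds the expected purity of the construction in Sec. 4.3. ∎

***In summary:*** For every graph, every $\beta$ and every $Q$ as in Theorem 1,
$$\Phi_{(1-\eta)\beta}\Big(\frac{384KQ}{\varepsilon^6\eta^2\Delta_-}\Big)-6\varepsilon\ \le\ \mathrm{Lin}_\beta(Q)\ \le\ \mathrm{Opt}_\beta(Q)\ \le\ \Phi_\beta\Big(\frac{Q}{2\Delta_+}\Big)+\frac2Q.$$
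The graph enters only through its distribution of cluster sizes. This gives a precise form to the link between purity and robustness observed in [1].

## 5 Consequences for Node Classification

***Robustness and the semi-supervised setting:*** The function $\Phi$ also determines how well one can classify from few labels.

**Corollary 5.** *Suppose each label is revealed independently with probability $\lambda$, and attributes are not used. Every predictor has accuracy at most $\Phi_\beta(\varepsilon/\lambda)+\varepsilon$. A plurality vote of the revealed labels within fixed blocks has accuracy at least $\Phi_{(1-\eta)\beta}\big(768/(\varepsilon^6\eta^2\lambda)\big)-4\varepsilon$.*

*Proof.* A cluster with fewer than $\varepsilon/\lambda$ nodes contains a revealed label with probability at most $\varepsilon$. If it contains none, its class is uniform given all observations. This proves the upper bound.

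For the lower bound, use Theorem 3(a) with $s=4/(\varepsilon^2\lambda)$, or the single block $V$ if $s>N$. In the latter case the claimed bound is below chance and is trivial. Otherwise, let $\hat\varphi_k$ be the number of revealed labels of class $k$ in $B$, divided by $\lambda|B|$. Then $\mathbb E\|\hat\varphi-\varphi\|_2^2\le1/(\lambda s)$. So the vote loses at most $2\,\mathbb E\|\hat\varphi-\varphi\|_\infty\le\varepsilon$ against (3). ∎

Up to the losses in Theorem 1, withstanding $Q$ flips is thus as hard as learning from a $\Delta_+/Q$ fraction of the labels.

***Other label models:*** The proofs of Propositions 2 and 4 do not use the independence of the edges, and purity increases when edges are added. So it suffices to know a lower bound on the homophily. As an example, consider the Potts model
$$\mathbb P(y)\propto\exp\Big(\beta\sum_{uv\in E}J_{uv}\mathbf 1\{y_u=y_v\}\Big).$$

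**Corollary 6.** *For Potts labels, Theorem 1(i) holds with $(1-\eta)\beta$ replaced by $(1-\eta)\rho\beta$, where $\rho=\max\{1/K,\ 1-\log K/(\beta\min_eJ_e)\}$.*

*Proof.* Potts labels arise by coloring the clusters of the random-cluster model uniformly and independently. In that model, given all other edges, $e$ is active with probability either $p_e=1-e^{-\beta J_e}$ or $p_e/(p_e+K(1-p_e))$ [29]. With $x=\beta J_e$, the second value equals $1-K/(e^x+K-1)$. This is at least $1-e^{-\rho x}$, because $(e^x+K-1)/K\ge\max\{e^{x/K},e^x/K\}$.

The active edges therefore stochastically dominate $\omega_{\rho\beta}$, so (4) holds with $\rho\beta$ in place of $\beta$ on the right. At any strength $\beta'$ they are dominated by $\omega_{\beta'}$, so (5) holds as stated. ∎

***Discussion:*** Averaging over the nodes is essential. Take $K=2$ and a deep $d$-ary tree whose edges are active with probability $p\in(1/d,1/\sqrt d)$. With probability bounded away from zero, the root's cluster reaches the leaves. Yet the labels at depth $h$ carry vanishing information about the root as $h\to\infty$ [16]. An attacker who zeroes all attributes above depth $h$ therefore pushes every classifier toward chance at the root, with a budget independent of the depth of the tree. Our results show that such nodes make up a small fraction of any finite graph.

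The constants are large, so Theorem 1 describes how robustness scales and says little about budgets as small as those tested in [1]. Our matrix $\hat A$ also differs from the normalized adjacency matrix of [2], about which we make no claim.

## 6 Conclusion

We determined the optimal robust accuracy of node classification under $L_0$ attribute perturbations, up to $\varepsilon$ and a constant factor in the budget, for divide-and-color labels on arbitrary graphs. One linear graph convolution with an exact certificate attains it. Two questions remain open: whether the constant factor also holds at the exceptional values of $\beta$, where we prove only a cubic bound, and whether the factor $\rho$ for Potts labels can be removed.

## Appendix: Proofs

It remains to prove Theorem 3. Give each edge an independent exponential clock $T_e$ of rate $J_e$, and let $\omega_\beta=\{e:T_e\le\beta\}$. This couples all strengths $\beta$. For a threshold $n\ge1$, chosen at the end, put
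$$\psi(S)=\min\{1,|S|/n\}.$$
We write $G-U$ for the graph with the nodes of $U$ removed. The first two lemmas are standard, and the second is a form of the decision-tree inequality of [28].

**Lemma A.1 (cutting).** *Let $m\ge1$. The nodes of a tree with $h\ge m$ nodes can be partitioned in linear time into at most $2h/m$ pieces of fewer than $2m$ nodes, contained in pairwise edge-disjoint subtrees.*

*Proof.* Root the tree and process children before parents. A node $v$ receives from each child a *remainder* of fewer than $m$ nodes, together with a subtree containing the remainder and the child. Extend this subtree by the edge to $v$, and treat $\{v\}$ as one more item.

Merge the items one at a time. Whenever the merged set reaches $m$ nodes, declare it a piece and start a new set. What is left becomes the remainder of $v$. The root's remainder, if nonempty, is the last piece.

Every piece has fewer than $2m$ nodes, and every edge is used at most once. All pieces but the last have at least $m$ nodes, so there are at most $h/m+1\le2h/m$ of them. ∎

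**Lemma A.2 (speed).** *For every node $x$ and integer $j\ge1$,*
$$\beta\frac{d}{d\beta}\mathbb P\big(|C_\beta(x)|>j\big)\le\frac{\sqrt j}{2}.$$

*Proof.* Explore the cluster of $x$ by querying, one at a time, edges from discovered to undiscovered nodes. Stop when $j$ active edges have been found or no such edge is left. The transcript decides the event.

With $p_e=1-e^{-\beta J_e}$, the derivative of the transcript's log-probability with respect to $\log\beta$ is
$$S=\sum_{e\text{ queried}}\big(\mathbf 1\{e\in\omega_\beta\}-p_e\big)\frac{\beta J_e}{p_e}.$$
The summands are martingale differences. Their conditional variances are $(\beta J_e)^2(1-p_e)/p_e\le p_e$, since $z\le2\sinh(z/2)$ for $z\ge0$. So $\mathbb ES^2$ is at most the expected number of active edges found, which is at most $j$. The derivative in the lemma is the covariance of $S$ with an indicator, and Cauchy–Schwarz bounds it by $\sqrt j/2$. ∎

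**Lemma A.3 (gluing).** *Let $0<\alpha<\gamma$ and $\kappa=1-\alpha/\gamma$. In any finite weighted graph, put $g(x)=\mathbb E\,\psi(C_\gamma(x))$. Then, for every node $v$,*
$$\mathbb E\max_{x\in C_\alpha(v)}g(x)\le g(v)/\kappa.$$

*Proof.* Fix a possible value $S$ of $C_\alpha(v)$. Let $Y_1,Y_2,\dots$ be the clusters of $\omega_\gamma$ in $G-S$, and let $J_i$ be the total weight of the edges between $S$ and $Y_i$.

First consider the unconditioned process. Given the $Y_i$, each is joined to $S$ by an edge of $\omega_\gamma$ independently with probability $\pi_i=1-e^{-\gamma J_i}$. Let $Z$ be $|S|$ plus the total size of the joined $Y_i$. Every $x\in S$ has $|C_\gamma(x)|\le Z$, so
$$\max_{x\in S}g(x)\le\mathbb E\min\{1,Z/n\}.$$

Now condition on $C_\alpha(v)=S$. Then $S$ is connected in $\omega_\gamma$, the law of the $Y_i$ is unchanged, and the clocks of the edges leaving $S$ are conditioned only to exceed $\alpha$. By memorylessness, each $Y_i$ is joined to $S$ independently with probability $1-e^{-\kappa\gamma J_i}\ge\kappa\pi_i$. Hence $|C_\gamma(v)|$ stochastically dominates the variable $Z'$ obtained from $Z$ by retaining each joined $Y_i$ independently with probability $\kappa$.

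Since $Z'\le Z$, we have $\min\{1,Z'/n\}\ge(Z'/Z)\min\{1,Z/n\}$. Also $\mathbb E[Z'\mid Z]\ge\kappa Z$. Therefore
$$\mathbb E\big[\psi(C_\gamma(v))\mid C_\alpha(v)=S\big]\ge\kappa\max_{x\in S}g(x).$$
Averaging over $S$ proves the lemma. ∎

For $\gamma\le\beta$, we measure the contact between large clusters by
$$\Gamma(\gamma,\beta)=\sum_{(u,v)}\beta J_{uv}\,\mathbb E\Big[\mathbf 1\big\{|C_\beta(u)|\ge n,\ v\notin C_\beta(u)\big\}\,\psi(C_\gamma(v))\Big],$$
where the sum runs over both orientations of every edge.

**Lemma A.4 (contacts).**

*(a) If $\gamma=(1-\delta)\beta$ with $0<\delta<1$, then $\Gamma(\gamma,\beta)\le3N/(\delta n)$.*

*(b) If $n$ is an integer, then $\Gamma(\beta,\beta)\le2N/\sqrt n$.*

*Proof.* (a) Let $F_{uv}$ be the random variable inside the expectation, computed with the edge $e=uv$ deleted. It is independent of $T_e$, and the original variable equals $\mathbf 1\{T_e>\beta\}F_{uv}$. Moreover,
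$$\mathbb P(\gamma<T_e\le\beta)=(e^{\delta\beta J_e}-1)\,\mathbb P(T_e>\beta)\ge\delta\beta J_e\,\mathbb P(T_e>\beta).$$
Hence
$$\Gamma(\gamma,\beta)\le\frac1\delta\,\mathbb E\sum_{(u,v)}\mathbf 1\{\gamma<T_{uv}\le\beta\}\,F_{uv}.$$
We show that the last sum is always at most $3N/n$. In a nonzero term, $uv$ is a bridge of $\omega_\beta$ that is not in $\omega_\gamma$, and the side containing $u$ has at least $n$ nodes. The term then equals $\psi(C_\gamma(v))$.

Contract the clusters of $\omega_\gamma$ inside $\omega_\beta$ and choose a rooted spanning forest of the result. It contains all these bridges. Call a forest vertex *heavy* if its subtree contains at least $n$ original nodes, and let $h(Y)$ be the number of heavy children of $Y$. A nonzero term with $v\in Y$ uses the edge to the parent of $Y$ or to a heavy child. So the sum is at most
$$\sum_Y\psi(Y)\big(1+h(Y)\big)\le2\sum_Y\psi(Y)+\sum_Y\max\{h(Y)-1,0\}.$$
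We have $\sum_Y\psi(Y)\le N/n$. The heavy vertices form a rooted forest, and the last sum is at most its number of leaves. These leaves have disjoint subtrees with at least $n$ nodes each, so there are at most $N/n$ of them.

(b) Let $R=\sum_C\psi(C)$, summed over the clusters of $\omega_\beta$. Activating an edge never increases $R$. If the edge joins distinct clusters $C,C'$ with $|C|\ge n$, it lowers $R$ by $\psi(C')$. Since each edge has two orientations, Russo's formula gives $\Gamma(\beta,\beta)\le-2\beta\frac d{d\beta}\mathbb ER$. On the other hand,
$$R=\sum_x\frac1{\max\{n,|C_\beta(x)|\}}=\sum_x\Big(\frac1n-\sum_{j\ge n}\frac{\mathbf 1\{|C_\beta(x)|>j\}}{j(j+1)}\Big).$$
Lemma A.2 now yields
$$\Gamma(\beta,\beta)\le N\sum_{j\ge n}\frac1{\sqrt j\,(j+1)}\le2N\sum_{j\ge n}\Big(\frac1{\sqrt j}-\frac1{\sqrt{j+1}}\Big)=\frac{2N}{\sqrt n}.\qquad∎$$

Next, fix $0<\alpha<\gamma\le\beta$ and put $\kappa=1-\alpha/\gamma$. Let
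$$\mathcal L=\{x:|C_\gamma(x)|\ge n\}.$$
Consider one round of the construction. Its pieces come from a copy $\omega'$ of $\omega_\alpha$ that is independent of the clocks. Call $x\in\mathcal L$ *conflicted* if it lies in a piece that also contains a node of $\mathcal L\setminus C_\beta(x)$.

**Lemma A.5 (conflicts).** *The expected number of conflicted nodes in one round is at most $2m\,\Gamma(\gamma,\beta)/\kappa$.*

*Proof.* For $U\subseteq V$ with $|U|\ge n$, let $\mathcal E_U$ be the event that $U$ is a cluster of $\omega_\beta$. If $x$ is conflicted, then $\psi(C_\gamma(x))=1$ and its piece meets such a cluster $U$ with $x\notin U$. So the number of conflicted nodes is at most
$$\sum_{|U|\ge n}\ \sum_{P:\,P\cap U\ne\emptyset}\ \sum_{x\in P\setminus U}\mathbf 1_{\mathcal E_U}\,\psi(C_\gamma(x)),\tag{6}$$
where $P$ ranges over the pieces.

Let $g^U$ be the function $g$ of Lemma A.3 for the graph $G-U$. The event $\mathcal E_U$ depends only on the clocks of edges with an endpoint in $U$. On this event, $C_\gamma(x)$ for $x\notin U$ is the cluster of $x$ in $G-U$. Hence
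$$\mathbb E\big[\mathbf 1_{\mathcal E_U}\psi(C_\gamma(x))\big]=\mathbb P(\mathcal E_U)\,g^U(x)\qquad(x\notin U).\tag{7}$$
The pieces are independent of the clocks, so the expectation of (6) is $\sum_{|U|\ge n}\mathbb P(\mathcal E_U)\,\mathbb EH_U$, where
$$H_U=\sum_{P:\,P\cap U\ne\emptyset}\ \sum_{x\in P\setminus U}g^U(x).$$

Fix $U$, and write $C'(v)$ for the cluster of $v$ in the restriction of $\omega'$ to $G-U$. For each piece $P$ that meets both $U$ and its complement, choose $x_P\in P\setminus U$ maximizing $g^U$. Follow the subtree of $P$ from $x_P$ to a node of $U$. Let $vu$ be the first edge that enters $U$, with $v\notin U$ and $u\in U$. Then $uv\in\omega'$ and $x_P\in C'(v)$. Different pieces give different edges, because their subtrees are edge-disjoint. Since $|P|<2m$,
$$H_U\le2m\sum_{u\in U,\ v\notin U}\mathbf 1\{uv\in\omega'\}\max_{x\in C'(v)}g^U(x).$$

The indicator has mean at most $\beta J_{uv}$ and is independent of $C'(v)$. Lemma A.3 in $G-U$ gives
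$$\mathbb EH_U\le\frac{2m}\kappa\sum_{u\in U,\ v\notin U}\beta J_{uv}\,g^U(v).$$
Multiply by $\mathbb P(\mathcal E_U)$ and sum over all $U$ with $|U|\ge n$. By (7) with $x=v$, the result is $2m\,\Gamma(\gamma,\beta)/\kappa$. ∎

*Proof of Theorem 3.* We may assume $s>1$. Let $\mathcal P$ be the random partition of Sec. 4.3. In a kept group, the nodes of $\mathcal L$ that are not conflicted in the group's round all lie in one cluster of $\omega_\beta$. So $\sum_B\max_C|B\cap C|$ is at least the number of nodes of $\mathcal L$ that receive a piece, minus the nodes in discarded groups, minus the conflicted nodes of all rounds. We bound these three terms.

Put $\ell_x=\mathbb P(x\in\mathcal L)$, $a_x=\mathbb P(|C_\alpha(x)|\ge m)$ and $\tau_x=\min\{\ell_x,a_x\}$. By independence, $x$ lies in $\mathcal L$ and receives a piece with probability
$$\ell_x\big(1-(1-a_x)^r\big)\ge\tau_x-\tau_x(1-\tau_x)^r\ge\tau_x-\frac1r.$$
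Each round has at most $2N/m$ pieces by Lemma A.1, so the discarded groups contain at most $2rsN/m$ nodes. Lemma A.5 bounds the conflicts. Since $1/\varepsilon\le r\le2/\varepsilon$ and $m=4s/\varepsilon^2$, we obtain
$$\mathbb E\,\mathrm{pur}_\beta(\mathcal P)\ge\frac1N\sum_x\tau_x-2\varepsilon-\frac{16s}{\varepsilon^3\kappa}\cdot\frac{\Gamma(\gamma,\beta)}N.\tag{8}$$

For (a), take $\alpha=(1-\eta)\beta$, $\gamma=(1-\eta/2)\beta$ and $n=192s\varepsilon^{-4}\eta^{-2}$. Then $\kappa\ge\eta/2$, and Lemma A.4(a) gives $\Gamma(\gamma,\beta)\le6N/(\eta n)$. So the last term subtracted in (8) is at most $\varepsilon$. Since $n\ge m$ and $\alpha<\gamma$, we have $\tau_x\ge\mathbb P(|C_\alpha(x)|\ge n)$. The right side of (8) is thus at least $\theta_\alpha(n)-3\varepsilon$.

For (b), take $\gamma=\beta$, $\kappa=\varepsilon/\sqrt m$ and $n=\lceil2^{12}s^3\varepsilon^{-12}\rceil$. By Lemma A.4(b), the last term subtracted in (8) is at most $64s^{3/2}/(\varepsilon^5\sqrt n)\le\varepsilon$. Integrating Lemma A.2 with $j=\lceil m\rceil-1$ from $\alpha=(1-\kappa)\beta$ to $\beta$ gives
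$$a_x\ge\mathbb P\big(|C_\beta(x)|\ge m\big)-\frac{\sqrt m}2\log\frac1{1-\kappa}\ge\ell_x-\varepsilon,$$
where we used $\kappa\le\frac12$ and $n\ge m$. The right side of (8) is thus at least $\theta_\beta(n)-4\varepsilon$. Rounding $n$ up does not change $\theta_\beta$, since cluster sizes are integers.

In both cases, some outcome of the construction is at least as good as its expectation. ∎
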